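\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{conjecture}[theorem]{Conjecture}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\RR}{\mathcal{R}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dist}{\operatorname{dist}}
\renewcommand{\epsilon}{\varepsilon}
\renewcommand{\hat}{\widehat}
\renewcommand{\tilde}{\widetilde}

\title{Minimax and Polynomial-Time Reconstruction Risk of\\
Deep Convolutional Sparse Dictionary Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Multi-layer convolutional sparse coding describes a signal as a superposition of shifted patterns, each of which is a superposition of shorter ones. This paper studies reconstruction of one such signal, of length $N$, when the dictionaries are unknown and arbitrary and the patterns may overlap. We assume two norm bounds on the code at each dyadic scale: a local $\ell_1$ mass $\Lambda$, and an effective width $K$, which is a convex surrogate for the number of channels. In white Gaussian noise of known variance $\sigma^2$, with $\Lambda^2=\sigma^2N$, the minimax risk per sample is $\sigma^2(K/N)^{1/3}$, and a polynomial-time estimator attains $\sigma^2(K/N)^{1/5}$, both up to factors $N^{o(1)}$. Under the hypergraphic planted clique conjecture, the exponent $1/5$ is optimal in polynomial time when $K=N^\gamma$ with $1/6\le\gamma<1$. We also give bounds at other signal-to-noise ratios and under misspecification.
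\end{abstract}

\section{Introduction}

Speech, images and genomes contain patterns that recur at unknown positions and at many scales. Convolutional sparse dictionary learning (CSDL) models one scale, by writing a signal as a sparse sum of shifted atoms. Its multi-layer version \cite{PRE,Sulam} builds each atom in the same way from shorter atoms, and was proposed as a signal model for convolutional neural networks.

Singh, P\'oczos and Ma \cite{SPM} studied single-layer CSDL from an ``assumptionless'' viewpoint. They observed that one can reconstruct a signal without identifying its dictionary, so that incoherence conditions should be unnecessary. They left two large questions open. Their estimator is the global optimum of a non-convex program, which they assume can be computed. Their theory also covers one layer, and they close by asking about hierarchical models.

The \textbf{main goal} of this paper is to treat these questions together: \emph{how accurately can a deep convolutional signal be reconstructed in polynomial time, when nothing is known or assumed about its dictionaries?} We constrain only the codes, through a local $\ell_1$ mass $\Lambda$ and an effective width $K$ at each dyadic scale. For white Gaussian noise of known variance and $\sigma^2K\le\Lambda^2\le\sigma^2N$, we obtain the following rates, up to factors $N^{o(1)}$.
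\begin{center}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{lcc}
\hline
 & Total squared error & Per sample, at $\Lambda^2=\sigma^2N$\\
\hline
Minimax & $\Lambda^{4/3}(\sigma^2K)^{1/3}$ & $\sigma^2(K/N)^{1/3}$\\
Polynomial time & $\min\{\Lambda^2,\ \Lambda^{6/5}(\sigma^4KN)^{1/5}\}$ & $\sigma^2(K/N)^{1/5}$\\
\hline
\end{tabular}
\end{center}
Both upper bounds and the minimax lower bound are unconditional. The polynomial-time lower bound assumes the hypergraphic planted clique conjecture. It applies when $K$ and $\Lambda^2/\sigma^2$ are fixed positive powers of $N$ and $\Lambda^2\le\sigma^2K^3\sqrt N$. The last condition is automatic in the range of the table if $K\ge N^{1/6}$.

The efficient estimator is the main contribution. It works from long patterns to short ones, and it never estimates a dictionary.

\textbf{Paper Organization:} Sections \ref{sec:notation} and \ref{sec:background} give the notation and the model, and Section \ref{sec:related} covers earlier work. The theorems are stated in Section \ref{sec:results} and interpreted in Section \ref{sec:discussion}. All proofs are in the Appendix.

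\section{Notation}\label{sec:notation}

The length $N\ge2$ is a power of two, and coordinates are numbered from $0$. We write $\|\cdot\|$ for the Euclidean norm and the operator norm. The letters $C,c$ denote positive absolute constants, and $\rho_N$ denotes a factor $\exp(C\sqrt{\log N})=N^{o(1)}$. These may change between occurrences.

\textbf{Multi-convolution:} A dictionary with atom length $n$ is a matrix $D$ with $n$ rows whose columns, the atoms, satisfy $\|D_k\|\le1$. A code is a matrix $R$ with $N-n+1$ rows and one column per atom. As in \cite{SPM}, $R\otimes D:=\sum_kR_k*D_k\in\R^N$.

\textbf{Pooled codes and their norms:} The blocks of length $n$ are the intervals $I_a=[an,(a+1)n)$. The pooled code has entries $\bar R_{ak}:=\sum_{p\in I_a}|R_{pk}|$. We use
\[
\|\bar R^T\|_{1,2}:=\Big(\sum_a\Big(\sum_k\bar R_{ak}\Big)^2\Big)^{1/2},
\qquad
\|\bar R\|_{2,1}:=\sum_k\Big(\sum_a\bar R_{ak}^2\Big)^{1/2}.
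\]

\textbf{Computation:} Polynomial time means randomized, with expected running time polynomial in $N$. As is customary, we ignore numerical precision in linear algebra, semidefinite programming and Gaussian sampling.

\section{Background: Single-Layer and Multi-Layer CSDL}\label{sec:background}

\subsection{Single-Layer CSDL}

We observe one vector $Y=X+\epsilon\in\R^N$. The noise is \emph{white Gaussian} if $\epsilon\sim\NN(0,\sigma^2I)$. It is \emph{jointly sub-Gaussian} if $\E e^{\langle v,\epsilon\rangle}\le e^{\sigma^2\|v\|^2/2}$ for all $v$, which permits dependence. The model of \cite{SPM} is $X=R\otimes D$ for one atom length $n$, with $\sum_{p,k}|R_{pk}|\le\lambda$ and with $R$ and $D$ unknown.

\subsection{Multi-Layer CSDL}

A \emph{network} of depth $L$ has dictionaries $D^0,\dots,D^L$ with atom lengths $1=n_0\le\dots\le n_L=N$. Each atom is a CSDL signal in the preceding dictionary:
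\[
D^l_k=F^l_k\otimes D^{l-1},\qquad X=R^L\otimes D^L .
\]
The nonzero entries of the matrices $F^l_k$ are called \emph{taps}. Expanding the layers above $l$ gives $X=R^l\otimes D^l$, where $R^l$ is the feature map of layer $l$. The model of \cite{PRE} asks that every feature map be locally sparse. We use the following norm-based version, which keeps only the existence of a representation at each scale.

\begin{definition}[Deep CSDL Class]\label{def:class}
For $\Lambda>0$ and $K\ge1$, let $\HH(\Lambda,K)$ be the set of $X\in\R^N$ that have, for each $n\in\{1,2,4,\dots,N\}$, a representation $X=R\otimes D$ with atom length $n$ and
\[
\|\bar R^T\|_{1,2}\le\Lambda,\qquad \|\bar R\|_{2,1}\le\sqrt K\,\Lambda .
\]
The number of atoms is finite but unrestricted.
\end{definition}

The first constraint is an $\ell_1$ bound within each block, and it implies $\|X\|\le\Lambda$. It holds with $\Lambda=\sqrt N$ if each block receives total weight at most one on atoms scaled to unit power per sample. Thus $\Lambda^2\asymp\sigma^2N$ is the regime of constant signal-to-noise ratio. If there are at most $K$ atoms, the second constraint follows from the first by Cauchy--Schwarz. This is why we call $K$ the \emph{effective width}. Networks with arbitrary depth and atom lengths are also covered.

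\begin{proposition}\label{prop:network}
If a network has $g\ge1$ taps and $\|(\bar R^l)^T\|_{1,2}\le\Lambda$ for every layer $l$, then its output lies in $\HH(3\Lambda,2g)$.
\end{proposition}

\section{Related Work}\label{sec:related}

The multi-layer model is due to Papyan, Romano and Elad \cite{PRE}. They and Sulam et al.\ \cite{Sulam} prove stability of the codes for known dictionaries under coherence conditions. Guarantees for learning deep sparse models use random layers \cite{ABGM}, or restricted isometry and a good initialization \cite{Ba}. Efficient recovery of even one convolutional layer is usually analyzed with random codes and conditions on the filters \cite{Kuo,Qu}. These works seek the parameters of the model, whereas we seek only the signal.

Closer in spirit are Hazan and Ma \cite{HM}, who learn dictionaries improperly, and Bhaskara and Tai \cite{BT}, who approximate them greedily without incoherence. Both treat one non-convolutional layer. Compression-based denoisers cover general signal classes, but their guarantees involve a search over a codebook \cite{ZCJ}. Learning a linear smoother from the noisy signal itself is the idea behind non-local means \cite{BCM} and behind adaptive filtering in the tradition of Nemirovski \cite{HJNO,Ost}. The latter is efficient and nearly optimal for signals near a low-dimensional shift-invariant subspace, which our signals need not be. We know of no earlier polynomial-time risk bound that exploits multi-layer convolutional structure with arbitrary unknown dictionaries and overlapping atoms.

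Several of our tools are borrowed. The semidefinite relaxation follows those for sparse PCA \cite{dAsp} and convex sparse factorization \cite{BMP}. We use entrywise sparsification \cite{AM}, ridge leverage sampling \cite{EM} and Maurey's sampling argument. The sweep over scales resembles the tensor-train SVD \cite{Ose}. Our control of data reuse draws on description-length bounds \cite{Dwork}, adaptive composition of Gaussian measurements \cite{ST} and difference estimators \cite{WZ}. The hardness proof follows the use of hypergraph cliques in \cite{ZX} and the conversion of bits to Gaussians in \cite{MW,BBH}.

\section{Theoretical Results}\label{sec:results}

Throughout, $1\le K\le N$ and $\Lambda^2\ge\sigma^2K$. We state total squared errors; the risk per sample is obtained by dividing by $N$.

\subsection{Upper Bounds}

\begin{theorem}[Polynomial-Time Upper Bound]\label{thm:efficient}
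Suppose the noise is white Gaussian. There is a polynomial-time estimator $\hat X$, whose only inputs are $Y$ and $\sigma$, such that for every $X\in\R^N$ and all $\Lambda,K$ as above,
\[
\E\|\hat X-X\|^2\le\rho_N\Big[\dist^2\big(X,\HH(\Lambda,K)\big)
+\Lambda^{6/5}\big(\sigma^2K(\sigma^2N+\Lambda^2)\big)^{1/5}\Big].
\]
\end{theorem}

In particular, the risk on $\HH(\Lambda,K)$ is $o(\Lambda^2)$ once $\Lambda^2\ge\sigma^2\sqrt{KN}\,N^\delta$ for a fixed $\delta>0$. By Proposition \ref{prop:network}, any network with $g$ taps and $\Lambda^2=O(\sigma^2N)$ is reconstructed with risk $\rho_N\sigma^2(g/N)^{1/5}$ per sample, whatever its depth.

The estimator cuts the signal into long blocks. By a sequence of semidefinite programs, it learns a smoother that nearly preserves $X$ while averaging shifted blocks together. The output of this smoother is nearly determined by a small sample of the blocks. Those blocks form a shorter signal of the same kind, so the procedure can be repeated at a finer scale.

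Without a limit on computation, the rate is faster and the noise may be dependent.

\begin{theorem}[Minimax Upper Bound]\label{thm:upper}
Suppose the noise is jointly sub-Gaussian. There is an estimator, depending on $\Lambda,K,\sigma$, such that for every $X\in\R^N$,
\[
\E\|\hat X-X\|^2\le4\dist^2\big(X,\HH(\Lambda,K)\big)+\rho_N\Lambda^{4/3}(\sigma^2K)^{1/3}.
\]
\end{theorem}

\subsection{Lower Bounds}

Together with the estimator $\hat X=Y$, Theorem \ref{thm:upper} is tight up to $\rho_N$.

\begin{theorem}[Minimax Lower Bound]\label{thm:lower}
For white Gaussian noise,
\[
\inf_{\hat X}\sup_{X\in\HH(\Lambda,K)}\E\|\hat X-X\|^2
\ge c\min\big\{\Lambda^{4/3}(\sigma^2K)^{1/3},\ \sigma^2N\big\}.
\]
\end{theorem}

The computational lower bound uses the following consequence of Conjecture 1 of Luo and Zhang \cite{LZ}.

\begin{conjecture}[Hypergraphic Planted Clique]\label{conj}
Fix $t\ge3$ and $\delta>0$. Consider the random $t$-uniform hypergraph on $v$ vertices with edge probability $1/2$, with or without a clique planted on a uniformly random set of prescribed size at most $v^{1/2-\delta}$. No polynomial-time test between these two laws has both error probabilities tending to zero along a sequence $v\to\infty$.
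\end{conjecture}

\begin{theorem}[Polynomial-Time Lower Bound]\label{thm:hard}
Assume Conjecture \ref{conj} and white Gaussian noise. Fix $\delta>0$ and rationals $0<\gamma<\beta\le\min\{1,\frac12+3\gamma\}$. Let $K=N^\gamma$ and $\Lambda^2=\sigma^2N^\beta$. No polynomial-time estimator satisfies, for all large $N$,
\[
\sup_{X\in\HH(\Lambda,K)}\E\|\hat X-X\|^2
\le N^{-\delta}\min\big\{\Lambda^2,\ \Lambda^{6/5}(\sigma^4KN)^{1/5}\big\}.
\]
\end{theorem}

In this range the bound is matched by Theorem \ref{thm:efficient} or by $\hat X=0$.

\subsection{Comparison to Single-Layer CSDL}

At atom length $n$, a member of $\HH(\Lambda,K)$ satisfies the single-layer model with $\lambda=\Lambda\sqrt{N/n}$. Theorem 4 of \cite{SPM} then gives total error $O(\Lambda\sigma\sqrt{N\log N})$ for every choice of $n$. For $\Lambda^2\le\sigma^2N$, this does not improve on $\hat X=0$.

Theorem 5 of \cite{SPM} claims a bound $O(\lambda\sigma\sqrt{\log N})$ for jointly sub-Gaussian noise, which would contradict Theorem \ref{thm:lower}. That claim cannot hold as stated. With $n=N$ and one atom, the model is the Euclidean ball of radius $\lambda$, whose minimax error at $\lambda=\sigma\sqrt N$ has order $\sigma^2N$. Its proof applies an inequality for a fixed dictionary to the estimated one.

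\section{Discussion}\label{sec:discussion}

The two exponents have a common heuristic explanation. To describe a signal to squared error $\Lambda^2/J$, one needs about $JK$ atoms. They begin to repeat usefully when the signal is cut into about $JK$ blocks, of length $n=N/(JK)$. Each block then holds about $J$ copies of atoms, and each copy has energy $\Lambda^2/(J^3K)$. Exhaustive search can use a copy whose energy exceeds $\sigma^2$, which gives $J^3=\Lambda^2/(\sigma^2K)$. Correlating two noisy blocks reveals a shared copy when its energy exceeds $\sigma^2\sqrt n$, which gives $J^5=\Lambda^4/(\sigma^4KN)$.

The main obstacle to attaining the second rate is data reuse. Since the atoms may be coherent and may cancel, our method takes about $J$ adaptive rounds at each scale. Giving each round its own share of the data would lose a power of $J$. Lemma \ref{lem:smoother} avoids this loss by measuring only the change in the residual at each round, and by quantizing each update just finely enough.

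\subsection{Future Work}

We do not determine the polynomial-time rate when $\Lambda^2>\sigma^2\min\{N,K^3\sqrt N\}$. Our lower bounds use more than $K$ atoms per scale, so faster rates may hold when the number of atoms is itself at most $K$. Theorem \ref{thm:efficient} needs white Gaussian noise, and we do not know whether unknown dependence has a computational cost. Finally, the estimator solves many large semidefinite programs, and we have not implemented it. A practical version would be valuable.

\begin{thebibliography}{99}\small
\bibitem{AM} D. Achlioptas and F. McSherry. Fast computation of low-rank matrix approximations. \emph{J. ACM}, 2007.
\bibitem{ABGM} S. Arora, A. Bhaskara, R. Ge and T. Ma. Provable bounds for learning some deep representations. \emph{ICML}, 2014.
\bibitem{Ba} D. Ba. Deeply-sparse signal representations. arXiv:1807.01958.
\bibitem{BMP} F. Bach, J. Mairal and J. Ponce. Convex sparse matrix factorizations. arXiv:0812.1869.
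\bibitem{BT} A. Bhaskara and W. M. Tai. Approximate guarantees for dictionary learning. \emph{COLT}, 2019.
\bibitem{BBH} M. Brennan, G. Bresler and W. Huleihel. Reducibility and computational lower bounds for problems with planted sparse structure. \emph{COLT}, 2018.
\bibitem{BCM} A. Buades, B. Coll and J.-M. Morel. A non-local algorithm for image denoising. \emph{CVPR}, 2005.
\bibitem{dAsp} A. d'Aspremont, L. El Ghaoui, M. Jordan and G. Lanckriet. A direct formulation for sparse PCA using semidefinite programming. \emph{SIAM Review}, 2007.
\bibitem{Dwork} C. Dwork, V. Feldman, M. Hardt, T. Pitassi, O. Reingold and A. Roth. Generalization in adaptive data analysis and holdout reuse. \emph{NeurIPS}, 2015.
\bibitem{EM} A. El Alaoui and M. Mahoney. Fast randomized kernel ridge regression with statistical guarantees. \emph{NeurIPS}, 2015.
\bibitem{HJNO} Z. Harchaoui, A. Juditsky, A. Nemirovski and D. Ostrovskii. Adaptive denoising of signals with local shift-invariant structure. arXiv:1806.04028.
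\bibitem{HM} E. Hazan and T. Ma. A non-generative framework and convex relaxations for unsupervised learning. \emph{NeurIPS}, 2016.
\bibitem{Kuo} H.-W. Kuo, Y. Lau, Y. Zhang and J. Wright. Geometry and symmetry in short-and-sparse deconvolution. arXiv:1901.00256.
\bibitem{LZ} Y. Luo and A. R. Zhang. Open problem: average-case hardness of hypergraphic planted clique detection. \emph{COLT}, 2020.
\bibitem{MW} Z. Ma and Y. Wu. Computational barriers in minimax submatrix detection. \emph{Ann. Statist.}, 2015.
\bibitem{Ose} I. Oseledets. Tensor-train decomposition. \emph{SIAM J. Sci. Comput.}, 2011.
\bibitem{Ost} D. Ostrovskii. Near-optimal and tractable estimation under shift-invariance. arXiv:2411.03383.
\bibitem{PRE} V. Papyan, Y. Romano and M. Elad. Convolutional neural networks analyzed via convolutional sparse coding. \emph{JMLR}, 2017.
\bibitem{Qu} Q. Qu, Y. Zhai, X. Li, Y. Zhang and Z. Zhu. Analysis of the optimization landscapes for overcomplete representation learning. arXiv:1912.02427.
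\bibitem{SPM} S. Singh, B. P\'oczos and J. Ma. Minimax reconstruction risk of convolutional sparse dictionary learning. \emph{AISTATS}, 2018. arXiv:1708.08587.
\bibitem{ST} A. Smith and A. Thakurta. Fully adaptive composition for Gaussian differential privacy. Preprint, 2022.
\bibitem{Sulam} J. Sulam, V. Papyan, Y. Romano and M. Elad. Multi-layer convolutional sparse modeling: pursuit and dictionary learning. arXiv:1708.08705.
\bibitem{Tropp} J. Tropp. User-friendly tail bounds for sums of random matrices. \emph{Found. Comput. Math.}, 2012.
\bibitem{Vitale} R. Vitale. The Wills functional and Gaussian processes. \emph{Ann. Probab.}, 1996.
\bibitem{WZ} D. Woodruff and S. Zhou. Tight bounds for adversarially robust streams and sliding windows via difference estimators. \emph{FOCS}, 2021.
\bibitem{ZCJ} A. Zafari, X. Chen and S. Jalali. Zero-shot denoising via neural compression: theoretical and algorithmic framework. arXiv:2506.12693.
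\bibitem{ZX} A. Zhang and D. Xia. Tensor SVD: statistical and computational limits. \emph{IEEE Trans. Inform. Theory}, 2018.
\end{thebibliography}

\appendix

\section{Lemmas}

Put $\ell=\log_2(2N)$ and let $J\le N$ be a power of two. In this section, vectors have length $d=Mn\le N$, where $M$ and $n$ are powers of two. Let $\Pi_a$ be the coordinate projection onto block $I_a$, for $0\le a<M$. The letter $z$, with any decoration, denotes a standard Gaussian vector.

\subsection{Standard Tools}

\emph{Matrix Bernstein inequality} \cite{Tropp}. Let $Z_i$ be independent centered $d\times d$ matrices with $\|Z_i\|\le a$. If $\sum_i\E Z_iZ_i^T$ and $\sum_i\E Z_i^TZ_i$ have norm at most $v$, then
\[
\pr\Big[\Big\|\sum_iZ_i\Big\|\ge t\Big]\le2d\exp\Big(-\frac{t^2}{2v+2at/3}\Big).
\]

\emph{Vitale's inequality} \cite{Vitale}. For every bounded set $V\subset\R^d$,
\begin{equation}\label{eq:vitale}
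\E\exp\sup_{v\in V}\big(\langle v,z\rangle-\tfrac12\|v\|^2\big)\le\exp\E\sup_{v\in V}\langle v,z\rangle .
\end{equation}

\emph{Random rounding.} Rounding $r\in\R$ without bias to an adjacent multiple of $\eta$ gives $\tilde r$ with $\E|\tilde r|=|r|$ and $\operatorname{Var}\tilde r=\operatorname{Var}|\tilde r|\le\eta|r|$.

\begin{lemma}[Finite Least Squares]\label{lem:select}
Let $V$ be a fixed finite set, and let $\hat v\in V$ be nearest to $Y$. Under jointly sub-Gaussian noise,
$\E\|\hat v-X\|^2\le2\dist^2(X,V)+8\sigma^2\log|V|$.
\end{lemma}
\begin{proof}
Comparing $\hat v$ with the point of $V$ nearest to $X$ gives
$\E\|\hat v-X\|^2\le\dist^2(X,V)+2\E\langle\epsilon,\hat v-X\rangle$.
Each variable $Z_v=2\langle\epsilon,v-X\rangle-\frac12\|v-X\|^2$ satisfies $\E e^{Z_v/(4\sigma^2)}\le1$. Hence $\E\max_vZ_v\le4\sigma^2\log|V|$, and the claim follows.
\end{proof}

\begin{lemma}[Adaptive Measurements]\label{lem:measure}
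Given $s$ and $y\sim\NN(x,s^2I)$, one can efficiently generate successive vectors $A_ix+sz_i$, with each $z_i$ independent of $A_i$ and of all earlier outputs and choices. The square matrices $A_i$ may depend on earlier outputs, provided that $\sum_iA_i^TA_i\preceq I$ always holds.
\end{lemma}
\begin{proof}
Keep a hidden vector $w$ whose law given the past is $\NN(Hx,s^2I)$, where $H=(I-\sum A_i^TA_i)^{1/2}$ and the sum is over past requests. Initially $w=y$. Given a request $A$, let $H'=(H^2-A^TA)^{1/2}$. By polar decomposition, the stacked matrix $\binom{A}{H'}$ equals $OH$ with $O^TO=I$. For a new $z\in\R^{2d}$, the vector $Ow+s(I-OO^T)z$ is conditionally Gaussian with mean $\binom{Ax}{H'x}$ and covariance $s^2I$. Output its first half and keep its second half.
\end{proof}

\subsection{A Convex Relaxation}

For $p=(a,u)$ with $0\le a<M$ and $|u|<n$, define $E_p:\R^d\to\R^n$ by $(E_pv)_i=v_{an+u+i}$ if $0\le u+i<n$, and $(E_pv)_i=0$ otherwise. Thus $\|E_pv\|\le\|\Pi_av\|$, and $E_p^T$ places an atom at position $an+u$ and cuts it to block $a$. There are fewer than $2d$ indices $p$.

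A \emph{block representation} of $x$ is a finite sum
\[
x=\sum_k\RR_kD_k,\qquad \RR_k=\sum_pr_{pk}E_p^T,\qquad\|D_k\|\le1 .
\]
Let $\alpha_k\in\R^M$ have entries $\sum_u|r_{(a,u),k}|$, and put $\alpha=\sum_k\alpha_k$ and $\Gamma=\sum_k\|\alpha_k\|$. The \emph{cost} of the representation is $\|\alpha\|^2+\Gamma^2/K$, and $[x]_n^2$ denotes the infimum of the costs. The triangle inequality in each block gives $\|x\|\le[x]_n$. Each copy of an atom in $R\otimes D$ meets at most two adjacent blocks, so
\begin{equation}\label{eq:cost}
[X]_n^2\le8\Lambda^2\qquad\text{for all }X\in\HH(\Lambda,K)\text{ and all dyadic }n.
\end{equation}

For a symmetric matrix $P=(P_{pq})$, let $A(P)_{ab}=\sum_{u,u'}|P_{(a,u),(b,u')}|$. Define
\[
\F=\Big\{\sum_{p,q}P_{pq}E_p^TE_q:\ P\succeq0,\ \|A(P)\|\le1,\ \tr A(P)\le K\Big\}.
\]
This set is compact and convex. The operator norm is entrywise monotone on nonnegative matrices, so adding variables that bound $|P_{pq}|$ describes $\F$ by a semidefinite program of polynomial size. For $S\succeq0$, put $\nu(S)=\sum_a\|\Pi_aS\Pi_a\|$.

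\begin{lemma}[Properties of $\F$]\label{lem:F}
\leavevmode
\begin{enumerate}
\item[(a)] Every $\Sigma\in\F$ satisfies $0\preceq\Sigma\preceq I$ and $\nu(\Sigma)\le K$.
\item[(b)] For fixed $v$, $\E\sup_{\Sigma\in\F}|v^T\Sigma z|\le C\|v\|\sqrt{M\ell}$.
\item[(c)] For every $x$ there is $\Sigma^*\in\F$ with $\langle v,x\rangle^2\le[x]_n^2\,v^T\Sigma^*v$ for all $v$.
\end{enumerate}
\end{lemma}
\begin{proof}
Write $A=A(P)$. For (a), we have
\[
0\le v^T\Sigma v=\sum_{p,q}P_{pq}\langle E_pv,E_qv\rangle\le\sum_{a,b}A_{ab}\|\Pi_av\|\|\Pi_bv\|\le\|v\|^2 .
\]
Taking $v$ supported in one block gives $\|\Pi_a\Sigma\Pi_a\|\le A_{aa}$.

For (b), let $Z$ be the maximum of $|\langle E_pv,E_qz\rangle|/\|\Pi_av\|$ over all $q$ and all $p=(a,u)$ with $\Pi_av\ne0$. This is a maximum over at most $4d^2$ Gaussians of variance at most one, so $\E Z\le C\sqrt\ell$. Also $|v^T\Sigma z|\le Z\sum_{a,b}A_{ab}\|\Pi_av\|\le Z\|v\|\sqrt M$.

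For (c), take a block representation, discard terms with $\alpha_k=0$, and set $w_k=\langle\alpha_k,\alpha\rangle+\Gamma\|\alpha_k\|/K$. Then
\begin{equation}\label{eq:weights}
\sum_kw_k=\text{cost},\qquad\sum_k\|\alpha_k\|^2/w_k\le K .
\end{equation}
Let $P=\sum_kr_kr_k^T/w_k$, where $r_k=(r_{pk})_p$. Entrywise, $A(P)\le\bar A:=\sum_k\alpha_k\alpha_k^T/w_k$ and $\bar A\alpha\le\alpha$. The Schur test on the support of $\alpha$ gives $\|\bar A\|\le1$, and \eqref{eq:weights} gives $\tr\bar A\le K$. So $\Sigma^*=\sum_k\RR_k\RR_k^T/w_k$ lies in $\F$. By Cauchy--Schwarz,
\[
\langle v,x\rangle^2\le\Big(\sum_k\|\RR_k^Tv\|\Big)^2\le\Big(\sum_kw_k\Big)v^T\Sigma^*v .
\]
Compactness of $\F$ lets us pass to the infimum of the costs.
\end{proof}

\begin{lemma}[Quantization]\label{lem:net}
For $0<\eta\le1$ there is a fixed set $\F_\eta\subset\F$ with $\log|\F_\eta|\le CM\ell^2/\eta^2$ and the following property. Given $\Sigma\in\F$ and its matrix $P$, one can find $\tilde\Sigma\in\F_\eta$ with $\|\tilde\Sigma-\Sigma\|\le\eta$ in expected time polynomial in $N/\eta$.
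\end{lemma}
\begin{proof}
Let $A=A(P)$, $\delta=c\eta^2/\ell$ and $i_{ab}=\lceil1+(A\mathbf1)_a+(A\mathbf1)_b\rceil\le4N$. Independently round each $P_{(a,u),(b,u')}$ to a multiple of $\delta/i_{ab}$, and put $B=\sum_{p,q}\tilde P_{pq}E_p^TE_q$.

The summands of $B-\Sigma$ have norm at most $\delta$. Both variance parameters are at most $\max_a\sum_b\delta A_{ab}/i_{ab}\le\delta$. For small $c$, Bernstein's inequality gives $\|B-\Sigma\|\le\eta/2$ with probability at least $3/4$.

Next, $B$ is a sum of terms $\pm(\delta/i)E_p^TE_q$ with $i\le4N$. The expected number of terms is
\[
\delta^{-1}\sum_{a,b}A_{ab}i_{ab}\le\delta^{-1}\big(2\,\mathbf1^TA\mathbf1+2\|A\mathbf1\|^2\big)\le4M/\delta .
\]
So there are at most $16M/\delta$ terms with probability at least $3/4$. Repeat until both events hold. At most $(CN^3)^{16M/\delta}$ matrices $B$ can result. Let $\tilde\Sigma$ be a point of $\F$ nearest to $B$ in operator norm, found by a deterministic solver whose only input is $B$.
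\end{proof}

\subsection{Learning a Smoother}

For $S\succeq0$, let $\phi(S)=S(I+S)^{-1}$. The bias of the smoother $\phi(S)$ satisfies
\[
\|x-\phi(S)x\|^2=\|(I+S)^{-1}x\|^2\le x^T(I+S)^{-1}x .
\]
The next lemma is the main step of the paper.

\begin{lemma}[Efficient Smoother]\label{lem:smoother}
Given $s$ and $y\sim\NN(x,s^2I_d)$, one can compute in polynomial time a matrix $S\succeq0$ with $\nu(S)\le2JK\ell^2$, and a vector $y'\sim\NN(x,5s^2I)$ independent of $S$, such that for every $x^*$,
\[
\E\,x^T(I+S)^{-1}x\le C\Big(\|x-x^*\|^2+\frac{[x^*]_n^2}{J}+s^2\ell^5\big(J\sqrt{Md}+J^3M\big)\Big).
\]
\end{lemma}
\begin{proof}
\textbf{The procedure.} Draw independent step sizes $h_1,\dots,h_{J\ell}$. Each equals $h\in\{1,2,4,\dots,J\}$ with probability $1/(2h)$, and equals $0$ otherwise. Thus $\E h_j\le\ell/2$.

Let $\tau=\sqrt5\,s$. By Lemma \ref{lem:measure} we may take measurements $Ax+\tau z$ as long as $\sum A^TA\preceq5I$. Take three with $A=I$, and call them $y'$, $U_0$ and $U_0'$. The vector $y'$ is not used again. Put $S_0=0$, and write $Q_j=(I+S_j)^{-1}$. For $j=0,\dots,J\ell-1$:
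\begin{enumerate}
\item Find $\Sigma_j\in\F$ maximizing $U_j^T\Sigma U_j'$.
\item Let $h=h_{j+1}$. If $h=0$, put $S_{j+1}=S_j$. Otherwise quantize $\Sigma_j$ to accuracy $\eta_h=(hJ\ell)^{-1/2}$ by Lemma \ref{lem:net}, and put $S_{j+1}=S_j+h\tilde\Sigma_j$.
\item Let $\Delta_{j+1}=Q_j-Q_{j+1}\succeq0$. Take two measurements with $A=\Delta_{j+1}^{1/2}$ and multiply them by $\Delta_{j+1}^{1/2}$. Subtract one from $U_j$ and the other from $U_j'$ to obtain $U_{j+1}$ and $U_{j+1}'$.
\end{enumerate}
The measurements are allowed because $\sum_j\Delta_j\preceq I$. Return $S=S_{J\ell}$ if $\sum_jh_j\le2J\ell^2$, and $S=0$ otherwise. Lemma \ref{lem:F}(a) gives the bound on $\nu(S)$.

Let $\xi_j=Q_jx$ be the residual, and let $f_j=x^TQ_jx\ge\|\xi_j\|^2$. By construction,
\[
U_j=\xi_j+\zeta_j,\qquad\zeta_j=\tau\Big(z_0-\sum_{i=1}^j\Delta_i^{1/2}z_i\Big),
\]
and likewise $U_j'=\xi_j+\zeta_j'$.

\textbf{Step 1: completing the noise to a Gaussian.} Fix $j$ and condition on the step sizes. With new $z,z'$, put
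\[
\bar\zeta=\zeta_j+\tau Q_j^{1/2}z,\qquad\bar\zeta'=\zeta_j'+\tau Q_j^{1/2}z' .
\]
The pair $(\bar\zeta,\bar\zeta')$ is a sum of conditionally centered Gaussian increments. Since $I+\sum_{i\le j}\Delta_i+Q_j=2I$, their conditional covariances add up to the constant matrix $2\tau^2I_{2d}$. The exponential martingale then gives $\E e^{\langle v,(\bar\zeta,\bar\zeta')\rangle}=e^{\tau^2\|v\|^2}$ for all $v\in\R^{2d}$. So $\bar\zeta$ and $\bar\zeta'$ are independent $\NN(0,2\tau^2I)$ vectors. Averaging $\bar\zeta\bar\zeta'^T$ and $\bar\zeta+\bar\zeta'$ over $z,z'$ returns $\zeta_j\zeta_j'^T$ and $\zeta_j+\zeta_j'$.

\textbf{Step 2: the error in the objective.} Define
\[
e_j=\sup_{\Sigma\in\F}\Big\{\big|U_j^T\Sigma U_j'-\xi_j^T\Sigma\xi_j\big|-\tfrac12\xi_j^T\Sigma\xi_j\Big\}.
\]
Given the step sizes, $\xi_j$ lies in a fixed finite set $\Xi$ of vectors of norm at most $\|x\|$. By Lemma \ref{lem:net},
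\[
\log|\Xi|\le CMJ\ell^3\sum_ih_i,\qquad\text{so}\qquad\E\log|\Xi|\le CMJ^2\ell^5 .
\]
Let $\Phi_\xi(w)=\sup_{\Sigma\in\F}\{|\xi^T\Sigma w|-\frac12\|\Sigma\xi\|^2\}$, which is convex in $w$. Since $\Sigma^2\preceq\Sigma$,
\[
e_j\le\sup_{\Sigma\in\F}|\zeta_j^T\Sigma\zeta_j'|+\max_{\xi\in\Xi}\Phi_\xi(\zeta_j+\zeta_j').
\]
The first term is convex in $\zeta_j\zeta_j'^T$, and the second is convex in $\zeta_j+\zeta_j'$. By Step 1 and Jensen's inequality, replacing $(\zeta_j,\zeta_j')$ by $(\bar\zeta,\bar\zeta')$ can only increase their expectations.

Lemma \ref{lem:F}(b), applied conditionally on $\bar\zeta$, bounds the first expectation by $Cs^2\sqrt{Md\ell}$. For the second, note that $\bar\zeta+\bar\zeta'\sim\NN(0,4\tau^2I)$. Apply \eqref{eq:vitale} to $V=\{\pm\Sigma\xi/(2\tau):\Sigma\in\F\}$, and then Lemma \ref{lem:F}(b). For each $\xi\in\Xi$ this gives
\[
\E\exp\big(\Phi_\xi(\bar\zeta+\bar\zeta')/(4\tau^2)\big)\le\exp\big(C\|x\|\sqrt{M\ell}/\tau\big).
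\]
Summing over $\Xi$ and taking logarithms bounds the second expectation by $4\tau^2\log|\Xi|+C\tau\|x\|\sqrt{M\ell}$. Averaging over the step sizes and using the arithmetic--geometric mean inequality,
\begin{equation}\label{eq:err}
\E e_j\le\bar e:=Cs^2\ell^5\big(\sqrt{Md}+J^2M\big)+\|x\|^2/J^2 .
\end{equation}

\textbf{Step 3: progress in one round.} Drop the index $j$ from $\xi_j,Q_j,\Sigma_j$. For $B=h\tilde\Sigma$, the Woodbury identity and $Q\preceq I$ give
\[
f_j-f_{j+1}=\xi^TB^{1/2}(I+B^{1/2}QB^{1/2})^{-1}B^{1/2}\xi\ge\xi^T\phi(B)\xi\ge\|\phi(B)\xi\|^2 .
\]
The resolvent identity gives $\|\phi(B)-\phi(h\Sigma)\|\le h\eta_h$. Hence
\[
f_j-f_{j+1}\ge\tfrac12\|\phi(h\Sigma)\xi\|^2-\frac{h}{J\ell}\|\xi\|^2 .
\]
If $\mu\in[1/J,1]$, some allowed $h$ satisfies $1\le h\mu\le2$, and then $\phi(h\mu)^2/h\ge\mu/8$. So $\sum_h\phi(h\mu)^2/h\ge(\mu-1/J)/8$ for every eigenvalue $\mu$ of $\Sigma$. The step size $h_{j+1}$ is independent of $(\xi,\Sigma)$ and has at most $\ell$ nonzero values. Averaging over it gives
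\begin{equation}\label{eq:progress}
\E(f_j-f_{j+1})\ge\tfrac1{32}\E\,\xi_j^T\Sigma_j\xi_j-\E f_j/J .
\end{equation}

\textbf{Step 4: convergence.} Let $\Sigma^*$ be given by Lemma \ref{lem:F}(c) for $x^*$. Optimality of $\Sigma_j$ implies
\[
\xi_j^T\Sigma_j\xi_j\ge\tfrac13\xi_j^T\Sigma^*\xi_j-\tfrac43e_j .
\]
Also $f_j=\langle x,\xi_j\rangle\le[x^*]_n(\xi_j^T\Sigma^*\xi_j)^{1/2}+\|x-x^*\|\sqrt{f_j}$, and therefore
\[
f_j\le\|x-x^*\|^2+\frac{192\,[x^*]_n^2}{J}+\frac{J}{192}\,\xi_j^T\Sigma^*\xi_j .
\]
Combining these two bounds with \eqref{eq:err} and \eqref{eq:progress},
\[
\E f_{j+1}\le\Big(1-\frac1J\Big)\E f_j+\frac CJ\Big(\|x-x^*\|^2+\frac{[x^*]_n^2}{J}\Big)+\bar e .
\]
After $J\ell$ rounds,
\[
\E f_{J\ell}\le e^{-\ell}\|x\|^2+C\big(\|x-x^*\|^2+[x^*]_n^2/J\big)+J\bar e .
\]
Finally, $\E e^{h_j/J}\le1+2\E h_j/J\le e^{\ell/J}$, so $\pr[\sum_jh_j>2J\ell^2]\le e^{-\ell^2}$. That event adds at most $e^{-\ell^2}\|x\|^2$ to the bound. Since $e^{-\ell}\le1/J$ and $\|x\|^2\le2\|x-x^*\|^2+2[x^*]_n^2$, the lemma follows.
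\end{proof}

Without a limit on computation, a much smaller family of smoothers suffices.

\begin{lemma}[Smoothers with Short Descriptions]\label{lem:short}
There is a fixed set $\mathcal S$ of matrices $S\succeq0$ with $\nu(S)\le16JK$ and $\log|\mathcal S|\le CJM\ell$, such that every $x$ satisfies $\min_{S\in\mathcal S}x^T(I+S)^{-1}x\le9[x]_n^2/J$.
\end{lemma}
\begin{proof}
By scaling, it suffices to treat a block representation of cost $1$. The weights in \eqref{eq:weights} then form a probability distribution. Draw $k_1,\dots,k_m$ independently from it, with $m=\lceil JK\rceil$. Independently round each $r_{pk_i}/(mw_{k_i})$ to a multiple $\tilde r_{pi}$ of $\eta=1/(J\sqrt M)$. Define $\tilde\RR_i$ and $\tilde\alpha_i$ from these coefficients, and put $\tilde x=\sum_i\tilde\RR_iD_{k_i}$.

We have $\E\tilde x=x$, $\|\RR_kD_k\|\le\|\alpha_k\|$ and $\|\alpha\|_1\le\sqrt M$. Separating sampling from rounding and using \eqref{eq:weights} gives
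\[
\E\|\tilde x-x\|^2\le\frac Km+\eta\sqrt M\le\frac2J,\qquad
\E\sum_i\|\tilde\alpha_i\|^2\le\frac Km+\eta\sqrt M\le\frac2J,\qquad
\E\sum_{p,i}\frac{|\tilde r_{pi}|}{\eta}\le JM .
\]
By Markov's inequality, some outcome has all three quantities at most four times these bounds. Put $S=mJ\sum_i\tilde\RR_i\tilde\RR_i^T$. Then $\nu(S)\le mJ\sum_i\|\tilde\alpha_i\|^2\le16JK$. The identity $x^T(I+FF^T)^{-1}x=\min_v(\|x-Fv\|^2+\|v\|^2)$ gives
\[
x^T(I+S)^{-1}x\le\|x-\tilde x\|^2+\frac{1}{mJ}\sum_i\|D_{k_i}\|^2\le\frac9J .
\]
The matrix $S$ is determined by at most $4JM$ triples $(p,i,\pm)$, so it has at most $(4dm+1)^{4JM}$ possible values.
\end{proof}

\subsection{Passing to a Shorter Signal}

\begin{lemma}[Thinning]\label{lem:thin}
There is a power of two $M'\le CJK\ell^3$, depending only on $J,K,\ell$, with the following property. Let $S\succeq0$ have $\nu(S)\le16JK\ell^2$, and put $W=\phi(S)$. One can sample in polynomial time linear maps $\Omega:\R^d\to\R^{M'n}$ and $G:\R^{M'n}\to\R^d$, determined by $S$ and a subset of the blocks, such that:
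\begin{enumerate}
\item[(a)] $\|\Omega W\|^2\le3/2$, $\|\Omega\|^2\le M$ and $\|G\|\le3$.
\item[(b)] $\|x-G\Omega Wx\|\le3\|x-Wx\|$ for every $x$.
\item[(c)] $\E\|\Omega v\|^2\le2\|v\|^2$ and $\E[\Omega v]_{n'}^2\le2[v]_{n'}^2$, for every fixed $v$ and dyadic $n'\le n$.
\end{enumerate}
\end{lemma}
\begin{proof}
Keep block $a$ independently with probability $\pi_a=\min\{1,C_0\ell(\|\Pi_aW\Pi_a\|+1/M)\}$, where $C_0$ is a large constant. Let $\Omega$ multiply each kept block by $\pi_a^{-1/2}$ and concatenate the results. Then $\E\Omega^T\Omega=I$. Put
\[
H=I+W^{1/2}(\Omega^T\Omega-I)W^{1/2}.
\]
The matrix $H-I$ is a sum of independent centered matrices. Their norms and the variance parameter are at most $1/(C_0\ell)$. By Bernstein's inequality, $\|H-I\|\le1/2$ with probability at least $3/4$.

Since $W\preceq S$, the expected number of kept blocks is at most $17C_0JK\ell^3$. Let $M'$ be the least power of two exceeding four times this number. Resample until $\|H-I\|\le1/2$ and at most $M'$ blocks are kept, and pad with zero blocks. Each trial succeeds with probability at least $1/2$.

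Put $G=W^{1/2}H^{-1}W^{1/2}\Omega^T$. From $W^{1/2}\Omega^T\Omega W^{1/2}=H-(I-W)$ we get $\|\Omega W^{1/2}\|^2\le3/2$. With $\|H^{-1}\|\le2$ and $\pi_a\ge1/M$, this proves (a). The same identity gives
\[
G\Omega Wx=Wx-W^{1/2}H^{-1}W^{1/2}(I-W)x,
\]
which proves (b).

For (c), take a block representation of $v$ at length $n'$. Keeping and rescaling its coefficients gives one for $\Omega v$, with vectors $\alpha_k'$. In a single trial, $\E\|\Omega v\|^2=\|v\|^2$, $\E\|\sum_k\alpha_k'\|^2=\|\alpha\|^2$ and $\E\|\alpha_k'\|^2=\|\alpha_k\|^2$. Minkowski's inequality then gives $\E(\sum_k\|\alpha_k'\|)^2\le\Gamma^2$. Conditioning on success at most doubles these expectations.
\end{proof}

\section{Proofs of Main Results}

\subsection{Upper Bounds}

Both proofs use the same sequence of scales. Given $J$ and $K$, take $M'$ from Lemma \ref{lem:thin} and put
\[
b=2^{\lceil\sqrt\ell\rceil},\qquad M=bM'\le\rho_NJK,\qquad d_t=N/b^t .
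\]
Let $T$ be the first $t\ge0$ with $d_t\le M$, so that $T\le\sqrt\ell$. Stage $t<T$ cuts a vector of length $d_t$ into $M$ blocks of length $n_t=d_t/M$. Thinning maps it to length $M'n_t=d_{t+1}$.

\begin{proof}[Proof of Theorem \ref{thm:efficient}]
First fix $J$ and $K$. Start with $y_0=Y$, $x_0=X$ and $s_0=\sigma$. At stage $t<T$, apply Lemma \ref{lem:smoother} to $y_t$ to obtain $S_t$ and $y_t'$. Then apply Lemma \ref{lem:thin} to obtain $W_t,\Omega_t,G_t$. Put $x_{t+1}=\Omega_tW_tx_t$.

Given all matrices chosen so far, $\Omega_tW_ty_t'$ is Gaussian with mean $x_{t+1}$. Its covariance is known and is at most $\frac{15}2s_t^2I$. Add independent Gaussian noise to obtain $y_{t+1}\sim\NN(x_{t+1},s_{t+1}^2I)$, with $s_{t+1}^2=8s_t^2$. After the last stage, set $\hat x_T=y_T$ and $\hat x_t=G_t\hat x_{t+1}$.

Let $X^*\in\HH(\Lambda,K)$, and put $x_0^*=X^*$ and $x_{t+1}^*=\Omega_tx_t^*$. By \eqref{eq:cost} and Lemma \ref{lem:thin}(c), $\E[x_t^*]_{n_t}^2\le2^{t+3}\Lambda^2$. Define
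\[
a_t=\E\|x_t-x_t^*\|^2,\qquad g_t=\E\|x_t-W_tx_t\|^2,\qquad r_t=\E\|\hat x_t-x_t\|^2 .
\]
Applying the two lemmas conditionally on the earlier matrices gives
\begin{gather*}
g_t\le C\Big(a_t+2^t\Lambda^2/J+8^t\sigma^2\ell^5\big(J\sqrt{MN}+J^3M\big)\Big),\\
a_{t+1}\le4(a_t+g_t),\qquad r_t\le18(r_{t+1}+g_t),\qquad r_T\le8^T\sigma^2M .
\end{gather*}
Since $C^T\le\rho_N$, it follows that
\begin{equation}\label{eq:fixedJ}
\E\|\hat x_0-X\|^2\le\rho_N\Big(\|X-X^*\|^2+\frac{\Lambda^2}J+\sigma^2J^{3/2}\sqrt{KN}+\sigma^2J^4K\Big).
\end{equation}

Let $J_*^5=\Lambda^4/\big(\sigma^2K(\sigma^2N+\Lambda^2)\big)$, so that the claimed rate is $\Lambda^2/J_*$. If $1\le J_*\le N$, take $J$ to be the largest power of two not exceeding $J_*$. Each of the last three terms in \eqref{eq:fixedJ} is then at most $2\Lambda^2/J_*$. If $J_*<1$, the estimate $0$ has error at most $2\|X-X^*\|^2+2\Lambda^2/J_*$. If $J_*>N$, the estimate $Y$ has error $\sigma^2N\le\sigma^2J_*^4K\le\Lambda^2/J_*$.

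It remains to remove the dependence on $\Lambda$ and $K$. Form the independent copies $Y\pm\sigma z$, each of variance $2\sigma^2$. Run the procedure on the first copy for all powers of two $J,K\le N$, and add $0$ and that copy itself as candidates. Rounding $K$ up to a power of two changes only constants. Select the candidate nearest to the second copy. By Lemma \ref{lem:select}, this doubles the bound and adds at most $C\sigma^2\ell$. The added term is absorbed because $\Lambda^2/J_*\ge\sigma^2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
We construct a cover of $\HH(\Lambda,K)$. Let $x_0$ belong to the class. At stage $t<T$, choose $S_t$ for $x_t$ by Lemma \ref{lem:short}, apply Lemma \ref{lem:thin}, and put $x_{t+1}=\Omega_tx_t$. Then
\[
\|x_t-G_tx_{t+1}\|\le3\|x_t-W_tx_t\|+3\|\Omega_t(x_t-W_tx_t)\| .
\]
The left side therefore has second moment at most $C\,\E[x_t]_{n_t}^2/J\le C2^t\Lambda^2/J$.

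The last vector $x_T$ has dimension at most $M$ and norm at most $M^{T/2}\Lambda$. Approximate it within $\Lambda/\sqrt J$ by a point $v$ of a fixed net of logarithmic size at most $CM\ell^2$. Since $\|G_t\|\le3$,
\[
\E\|x_0-G_0\cdots G_{T-1}v\|^2\le\rho_N\Lambda^2/J,
\]
so some outcome satisfies this bound. Each $G_t$ lies in a fixed set of size at most $2^Me^{CJM\ell}$. The class thus has a cover of squared radius $\rho_N\Lambda^2/J$ and logarithmic size $\rho_NJ^2K$.

By Lemma \ref{lem:select}, least squares over this cover has risk at most
\[
4\dist^2\big(X,\HH(\Lambda,K)\big)+\rho_N\big(\Lambda^2/J+\sigma^2J^2K\big).
\]
Take $J$ to be the largest power of two not exceeding $(\Lambda^2/(\sigma^2K))^{1/3}$. If this exceeds $N$, the estimate $Y$ already satisfies the theorem.
\end{proof}

\subsection{Lower Bounds}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Let $m_*=(\Lambda^4K/\sigma^4)^{1/3}\ge K$ and $m=\min\{\lfloor m_*\rfloor,N/2\}$. We claim that the class contains every $X$ supported on the first $m$ coordinates with
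\[
\|X\|^2\le\tfrac12\sigma^2m_*=\tfrac12\Lambda^2\sqrt{K/m_*}.
\]
For $n\le\sqrt{m/K}$, use the single atom $(1,0,\dots,0)$. Both squared norms in Definition \ref{def:class} are then at most $n\|X\|^2\le\Lambda^2$. For larger $n$, use the normalized nonzero blocks of $X$ as atoms. There are at most $2\sqrt{mK}$ of them, so the squared norms are at most $\|X\|^2\le\Lambda^2$ and $2\sqrt{mK}\|X\|^2\le K\Lambda^2$.

In particular, the class contains the cube $\{\pm\sigma/2\}^m$, padded with zeros. Under the uniform prior on this cube, each of the $m$ coordinates has Bayes risk $c\sigma^2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:hard}]
Take $\sigma=1$. Put $\iota=\max\{0,(2\beta-1-\gamma)/5\}$ and $J=N^\iota$, so that the minimum in the theorem equals $\Lambda^2/J$. The assumptions give
\[
J\le K,\qquad J^5\le N/K,\qquad\beta-\gamma-4\iota>0 .
\]
For the last inequality, note that its left side is $(4-3\beta-\gamma)/5$ when $\iota>0$. Fix an integer $t\ge3$ with $3/t<\min\{\delta,\beta-\gamma-4\iota\}$. Constants in $\lesssim$ and $\asymp$ may depend on $t$.

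\textbf{The prior.} Let $m$ be the largest power of two with $m^t\le NJ/K$. Then $m\le N^{1/t}$, and $N$ is at most polynomial in $m$. Cut the signal into segments of length $m^t$, and index each segment by $[m]^t$ in lexicographic order. Set
\[
k=\lfloor m^{1/2-1/t}\rfloor,\qquad q=\lceil J^2\rceil,\qquad
\Theta=\frac{qN}{m^t}\asymp KJ,\qquad
E_0=\frac{\Lambda^2}{Jm^2},\qquad\theta^2=\frac{E_0}{\Theta k^t}.
\]
Since $\Theta k^t\asymp J^{3/2}\sqrt{KN}/m\ge\Lambda^2/(Jm)$, we have $\theta^2\lesssim1/m$.

Split $tm$ vertices into $t$ parts of size $m$. A uniform set of $tk$ vertices meets the parts in sets whose product is a \emph{box} $B\subset[m]^t$. Place $q$ independent boxes in each segment, and let $X=\theta\sum_{j=1}^\Theta\mathbf1_{B_j}$.

\textbf{Membership in the class.} Consider a block of dyadic length $n<m^t/q$, with $m^i\le n<m^{i+1}$. It fixes the first $t-i-1$ indices. So a box in its segment meets it with probability at most $(k/m)^{t-i-1}\le\sqrt{m/q}$. The expected number of boxes containing a given coordinate is at most $qm^{-t/2}\lesssim1$. By Chernoff and union bounds, the following event $\mathcal G$ has probability $1-o(1)$:
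\begin{itemize}
\item every box has size between $(k/2)^t$ and $(2k)^t$;
\item every block of dyadic length less than $m^t/q$ meets at most $2\sqrt{mq}$ boxes;
\item every coordinate lies in at most $\sqrt m$ boxes.
\end{itemize}
Assume $\mathcal G$. Then $\sum_j\theta^2|B_j|\asymp E_0$ and $\|X\|^2\lesssim\sqrt mE_0$.

For $n\ge m^t/q$, use the normalized nonzero blocks of $X$ as atoms. There are at most $\Theta$ of them, so
\[
\|\bar R^T\|_{1,2}^2\lesssim\sqrt mE_0,\qquad\|\bar R\|_{2,1}^2\lesssim\Theta\sqrt mE_0 .
\]
For $n<m^t/q$, with $m^i\le n<m^{i+1}$, the nonzero blocks of $\mathbf1_{B_j}$ of length $m^{i+1}$ are all equal. So $\mathbf1_{B_j}$ has at most $m$ distinct nonzero blocks of length $n$. Normalize these and use them as atoms, separately for each $j$. Cauchy--Schwarz gives
\[
\|\bar R^T\|_{1,2}^2\lesssim\sqrt{mq}\,E_0,\qquad\|\bar R\|_{2,1}^2\lesssim m\Theta E_0 .
\]
In both cases the bounds are $O(\Lambda^2/m)$ and $O(K\Lambda^2/m)$. Hence $X\in\HH(\Lambda,K)$ for large $N$.

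\textbf{The test.} Suppose an estimator satisfies the bound in the theorem. Its risk on the class is then at most $E_0/m$. Given a hypergraph on $tm$ vertices, record the indicators of the edges having one vertex in each part. Under the null hypothesis these are independent fair bits. A planted clique of size $tk$ sets the bits on a random box $B$ to one.

Let $\varphi_\mu$ be the density of $\NN(\mu,1)$, with $\mu=\sqrt2\,\theta$. Replace each one by a draw from $\varphi_\mu$. Replace each zero by a draw from the density proportional to $(2\varphi_0-\varphi_\mu)_+$, using rejection sampling. A fair bit becomes $\NN(0,1)$ up to total variation $\int(\varphi_\mu-2\varphi_0)_+\le e^{-\Omega(m)}$. The total error over all entries is $o(1)$, and we ignore it. From the resulting array $w$, form $Z,Z'=(w\pm z)/\sqrt2$. Given $B$, these are independent with law $\NN(\theta\mathbf1_B,I)$, where $B=\emptyset$ under the null.

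Choose a segment uniformly at random. Fill it with $Z$ plus $q-1$ simulated terms $\theta\mathbf1_{B_j}$. Fill every other segment with $q$ simulated terms and new noise. Run the estimator, and put $\hat B=\{i:\hat X_i>\theta/2\}$. Let $\hat B_0$ be the part of $\hat B$ in the chosen segment. Declare a clique if $\hat B_0\ne\emptyset$ and
\[
|\hat B_0|^{-1/2}\sum_{i\in\hat B_0}Z_i'>\log m .
\]

Under the null, $Z'$ is independent of $\hat B_0$, so the false alarm probability tends to zero. Under the alternative, the estimator sees a noisy draw from the prior, and $B$ is distributed as a uniformly chosen one of its $\Theta$ boxes. A coordinate outside $\hat B$ that lies in $r\ge1$ boxes has squared error at least $\theta^2(r-\frac12)^2\ge\theta^2r/4$. Therefore
\[
\sum_j|B_j\setminus\hat B|+\Big|\hat B\setminus\bigcup_jB_j\Big|\le\frac{4\|\hat X-X\|^2}{\theta^2}.
\]
Given boxes satisfying $\mathcal G$, the right side has expectation at most $4\Theta k^t/m$. So $|B\setminus\hat B|$ has expectation at most $4k^t/m$, and $|\hat B_0\setminus\bigcup_jB_j|$ has expectation at most $4qk^t/m$. By Markov's inequality, with probability $1-o(1)$, we have $|B\cap\hat B_0|\ge|B|/2$ and $|\hat B_0|\lesssim qk^t$. The test statistic is then conditionally Gaussian with variance one and a positive mean whose square is
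\[
\gtrsim\frac{\theta^2k^t}{q}=\frac{E_0}{\Theta q}\asymp\frac{N^{\beta-\gamma-4\iota}}{m^2}\ge m .
\]
So the clique is detected with probability $1-o(1)$, contradicting Conjecture \ref{conj}.
\end{proof}

\subsection{Networks of Arbitrary Depth}

\begin{proof}[Proof of Proposition \ref{prop:network}]
Given dyadic $n$, choose $l\ge1$ with $n_{l-1}\le n\le n_l$. Cut every atom of $D^l$ into consecutive pieces of length $n$, padding the last piece with zeros on its left. A tap contributes to an interval of length $n_{l-1}\le n$, and hence to at most two pieces. So there are at most $2g$ nonzero pieces. Normalize them and use them as atoms. This gives a representation $X=R\otimes D$ at length $n$.

Let $\alpha$ be the vector of row sums of $\bar R$. At most two pieces of one copy of an atom start in the same block of length $n$. So the copy with coefficient $R^l_{pk}$ contributes a vector of norm at most $\sqrt2\,|R^l_{pk}|$ to $\alpha$. Group the copies by the block of length $n_l$ in which they start. Group $a$ contributes norm at most $\sqrt2\sum_k\bar R^l_{ak}$, and each entry of $\alpha$ receives contributions from at most three groups. Thus $\|\bar R^T\|_{1,2}^2=\|\alpha\|^2\le6\Lambda^2$. The second constraint follows because there are at most $2g$ atoms.
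\end{proof}

\end{document}
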